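\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{Thresholds and Index Policies for Risk-Sensitive Control of Queues with Several Clients and Power Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the long-run risk-sensitive control of an access point (AP) that serves clients with finite buffers. Arrivals are Poisson, transmission times are exponential, and there are finitely many power levels. The AP pays for power and for lost packets, and is rewarded for deliveries. For one client with one power level, the main theorem of Singh, Guo and Modiano states that some threshold policy is optimal.

We determine this threshold. Below an explicit critical transmission cost, which does not depend on the buffer size, the AP should transmit whenever it has a packet, and above it the AP should never transmit. We solve the single client problem for any finite set of power levels. For any number of clients, we show that an optimal policy ignores one set of clients and never idles while any other client has a packet. With one power level per client, we identify an optimal policy when the clients are identical or their indices are sufficiently separated. Finally, for arbitrary clients and power levels, we construct a priority policy with power thresholds whose optimality gap is exponentially small in the smallest buffer size, the other parameters being fixed. The results cover both the continuous-time system and its embedded discrete-time chain.
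\end{abstract}

\section{Introduction}
This paper concerns a one-hop wireless network in which an access point (AP) decides which client to serve and how much power to spend on it. A network that carries control traffic, or that may be jammed, has to perform acceptably on unfavourable sample paths and not only on average. If $\mathcal C(T)$ is the cost accumulated by time $T$, a risk-sensitive controller therefore minimizes the growth rate of
\begin{align*}
\mathbb E\, e^{\gamma\,\mathcal C(T)},
\end{align*}
where $\gamma>0$ measures the aversion to risk.

Singh, Guo and Modiano~\cite{sgm} posed this problem for a single client with buffer size $B$, transmission cost $C$, success probability $p$, delivery reward $R$ and loss penalty $L$. Their main theorem states that it is optimal to transmit when the queue length is at least some threshold $\tau$. They characterize $\tau$ through implicit equations, and leave the cases of several power levels and several clients open. We sharpen their theorem and extend it in both directions.

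\emph{One client.} In the model of~\cite{sgm}, let
\begin{align*}
C^\star=-\tfrac1\gamma\log\big(1-p+pe^{-\gamma(R+2L)}\big).
\end{align*}
For every $B$, the only optimal threshold is $\tau=1$ if $C<C^\star$, and $\tau=B+1$ (never transmit) if $C>C^\star$. With several power levels, an optimal policy is obtained from a scalar recursion, and its transmission rate is non-decreasing in the queue length (Theorem~\ref{th:single}).

\emph{Several clients, exact results.} Each client has an index. For all buffer sizes, there is an optimal policy that never serves clients of index zero and idles only when all other queues are empty. This policy also obeys queue length thresholds for priority and for power (Theorem~\ref{th:structure}). The indices are explicit in continuous time, while in discrete time they involve the optimal cost. With one power level per client, we obtain the entire policy if the clients are identical or the indices satisfy a separation condition (Theorem~\ref{th:exact}).

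\emph{Several clients, an explicit policy.} Without symmetry, separation or load assumptions, we construct a policy $\hat\pi$ that serves by index and selects power by comparing backlogs with thresholds. Its cost exceeds the optimal cost by at most $Ke^{-\theta B_{\min}}$, where $B_{\min}$ is the smallest buffer size and $K,\theta>0$ are explicit and independent of the buffer sizes. We also find the large buffer limit of the optimal cost (Theorem~\ref{th:gap}).

Section~\ref{sec:pw} reviews related work, and Section~\ref{sec:model} describes the model. The exact results are proved in Section~\ref{sec:struc}. Section~\ref{sec:comp} constructs and analyzes $\hat\pi$, and Section~\ref{sec:con} lists the questions that remain.

\section{Past Works}\label{sec:pw}
Risk-sensitive Markov decision processes go back to~\cite{howard}, and~\cite{survey} surveys the long-run criterion. The finite-state theory usually assumes irreducibility under every stationary policy, as does~\cite{aps}, which computes service policies for a finite queue numerically. This assumption fails when the AP may idle, so we establish the optimality equation directly.

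The closest work is~\cite{sgm}. Its argument rests on the claim that, along value iteration, the cost difference between idling and transmitting is non-decreasing in the queue length. If $B\geq2$ and $(1-p)e^{\gamma C}>1$, this claim fails at the first iteration, where the difference changes by $(1-(1-p)e^{\gamma C})(e^{\gamma L}-1)<0$ from state $B-1$ to state $B$. We therefore use no result of~\cite{sgm}. Theorem~\ref{th:single} confirms its conclusion that a threshold policy is optimal.

For multiclass queues with infinite buffers and a terminal risk-sensitive cost with weights $c_i$, priority according to $\mu_i(1-e^{-c_i})$ is asymptotically optimal at the large deviations scale if the $c_i$ are large enough~\cite{ags}. A renewal version appears in~\cite{am}. Our continuous-time index has this form, with a correction for the cost of power. Finite buffers are treated in the moderate deviation heavy traffic regime in~\cite{ac}, and the long-run criterion for many-server queues in~\cite{ap}. These works concern scaling limits, whereas our bounds hold at every buffer size and load. Exact risk-sensitive thresholds for a different problem, that of batching, are derived in~\cite{wp}.

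In the risk-neutral setting, monotone service rates for one queue are obtained in~\cite{sw,gh,ata}. Our recursion~\eqref{rho} is a multiplicative counterpart of the recursions in~\cite{gh,ata}. Switching curves for two classes with finite buffers are studied in~\cite{kvo}. In symmetric systems, serving the fullest buffer is known to minimize losses~\cite{sct}, and Theorem~\ref{th:exact}(a) adapts this majorization idea. Exponentially small excess cost under piecewise linear power functions appears in~\cite{neely}.

We also borrow two techniques. One is the propagation of inequalities through a dynamic programming operator~\cite{koole}. The other is the use of sums of exponentials with staggered weights as test functions, which comes from importance sampling for queueing networks~\cite{dsw}.

\section{Multiple Client Scheduling Problem}\label{sec:model}
There are $N$ clients. Client $i$ has arrival rate $\lambda_i>0$ and a buffer for $B_i\geq1$ packets. A delivery earns $R_i>0$. An arrival that finds the buffer full is lost and costs $L_i>0$. As in~\cite{sgm}, there is no holding cost. For integer variables, $[m,n]$ denotes $\{m,\ldots,n\}$. The vector $Q(t)$ of queue lengths lies in $X=\prod_i[0,B_i]$, and $e_i$ is the $i$-th unit vector.

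Client $i$ has a finite non-empty set $\mathcal U_i$ of power levels, and these sets are disjoint. A level $u\in\mathcal U_i$ has rate $\mu_u>0$ and cost $C_u>0$, and we write $i(u)=i$. Idling is the action $u=0$, with $\mu_0=C_0=0$. The actions available in state $x$ are
\begin{align*}
U(x)=\{0\}\cup\bigcup_{i:x_i>0}\mathcal U_i .
\end{align*}
The model of~\cite{sgm} also permits transmission from an empty queue. We omit this action, since it has the same effect as idling and costs more. Put
\begin{gather*}
\ell_i=e^{\gamma L_i},\qquad \nu_u=\mu_ue^{-\gamma R_{i(u)}},\\
\Lambda=\textstyle\sum_i\lambda_i,\qquad \Lambda_\ell=\sum_i\lambda_i\ell_i .
\end{gather*}

\emph{Continuous-Time Model (CT).} Arrivals form independent Poisson processes. While level $u$ is in use, cost accrues at rate $C_u$ and a packet of client $i(u)$ is delivered at rate $\mu_u$. The action may be changed at any time.

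\emph{Discrete-Time Model (DT).} A slot in which action $u$ is used costs $C_u$ and contains exactly one event. This is a delivery with probability $p_u=\mu_u/(\Lambda+\mu_u)$, and an arrival for client $j$ with probability $\lambda_j/(\Lambda+\mu_u)$. For one client and one level, DT is the model analyzed in~\cite{sgm}. The two models have different critical costs, see~\eqref{cstar}, so we treat both. Every statement applies to both unless one is named.

A policy $\pi$ chooses actions on the basis of the past, possibly at random. It is \emph{stationary} if the action is a function $\pi(x)$ of the current state. For an arbitrary fixed initial state, let
\begin{align*}
J(\pi)=\limsup_{T\to\infty}\frac1{\gamma T}\log\mathbb E\,e^{\gamma\,\mathcal C(T)},\quad J^\star=\inf_\pi J(\pi),
\end{align*}
where $\mathcal C(T)$ is the power cost plus penalties minus rewards up to time $T$.

\emph{Bounds on the Infinite Horizon Cost.} For $g\in\mathbb R$ define
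\begin{align*}
b_u(g)=\begin{cases}\Lambda+\mu_u+\gamma(g-C_u)&\text{in CT},\\
(\Lambda+\mu_u)e^{\gamma(g-C_u)}&\text{in DT}.\end{cases}
\end{align*}
Each $b_u$ is convex with positive derivative. It tends to $\infty$ as $g\to\infty$, and to $0$ or $-\infty$ as $g\to-\infty$. For a function $V$ on $X$ we use the convention
\begin{align*}
V(x+e_j):=\ell_jV(x)\quad\text{if }x_j=B_j .
\end{align*}
For $u\in U(x)$ let
\begin{align*}
G^g_uV(x)={}&\sum_j\lambda_jV(x+e_j)+\nu_uV(x-e_{i(u)})\\
&-b_u(g)V(x).
\end{align*}
Here and below, terms containing $\nu_u$ are absent when $u=0$. For stationary $\pi$, write $G^g_\pi V(x)=G^g_{\pi(x)}V(x)$. We need the standard verification argument and a strict version of it.

\begin{lemma}\label{lem:ver}
Let $V>0$. If $G^g_uV(x)\geq0$ for every pair $(x,u)$ that $\pi$ can use, then $J(\pi)\geq g$. The same holds with both inequalities reversed.
\end{lemma}
\begin{proof}
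Let $Y_t=e^{\gamma(\mathcal C(t)-gt)}$, and suppose that action $u$ is used in state $x$ at time $t$. The process $Y_tV(Q(t))$ has drift $Y_tG_u^gV(x)$ in CT, and conditional mean increment $Y_tG_u^gV(x)/b_u(g)$ in DT. In CT, the number of events in a bounded interval is dominated by a Poisson variable, which has all exponential moments. Hence the process is a submartingale in the first case and a supermartingale in the second. The claim follows because $V$ is bounded above and away from zero.
\end{proof}

\begin{lemma}\label{lem:strict}
Let $\pi$ be stationary, $V>0$ and $G^g_\pi V\geq0$. Fix $c>0$ with $c\geq\max_ub_u(g)$, and define a non-negative matrix $P$ by $Pf=f+G^g_\pi(Vf)/(cV)$. Let $a\in(0,1]$ be a lower bound on its positive off-diagonal entries. Suppose that from every state, some path of at most $n$ transitions of $\pi$ leads to a state $y$ with $G^g_\pi V(y)\geq acV(y)$. Then
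\begin{align*}
J(\pi)\geq g+\min\Big\{1,\frac{c\,a^{n+1}}{2(n+1)\max_ub_u'(g+1)}\Big\}.
\end{align*}
In particular, $J(\pi)>g$ if a state with $G^g_\pi V>0$ can be reached from every state.
\end{lemma}
\begin{proof}
Let $h=P\mathbf 1-\mathbf 1\geq0$. By the path assumption,
\begin{align*}
P^{n+1}\mathbf 1=\mathbf 1+\sum_{t=0}^nP^th\geq(1+a^{n+1})\mathbf 1 .
\end{align*}
Put $q=(1+a^{n+1})^{1/(n+1)}$ and $f=\sum_{t=0}^nq^{-t}P^t\mathbf 1>0$. Then $Pf\geq qf$, that is, $G^g_\pi(Vf)\geq c(q-1)Vf$. Also $q-1\geq\log q\geq a^{n+1}/(2(n+1))$. If $\Delta$ is the minimum in the statement, convexity gives $b_u(g+\Delta)-b_u(g)\leq c(q-1)$ for all $u$. Hence $G_\pi^{g+\Delta}(Vf)\geq0$, and Lemma~\ref{lem:ver} applies.
\end{proof}

\section{Structure of the Optimal Policy}\label{sec:struc}
We will bound the ratios $V(x+e_i)/V(x)$ of the value function by quantities that are computed one client at a time. The structure of the optimal policy will follow from these bounds.

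Fix $g$, which we often drop from the notation. Let $d_u=b_u(g)-b_0(g)$, and for $r>0$ let
\begin{align*}
\Gamma_i(r)=\max\Big\{0,\max_{u\in\mathcal U_i}\big(d_u-\nu_u/r\big)\Big\}.
\end{align*}

\begin{definition}
The \emph{index} of client $i$ is $\kappa_i=\Gamma_i(\ell_i)$. The client is \emph{profitable} at $g$ if $\kappa_i>0$.
\end{definition}

In CT we have $d_u=\mu_u-\gamma C_u$, so the index does not depend on $g$:
\begin{align}\label{index}
\kappa_i=\max_{u\in\mathcal U_i}\big[\mu_u(1-e^{-\gamma(R_i+L_i)})-\gamma C_u\big]^+ .
\end{align}

\begin{lemma}\label{lem:rho}
There is a unique positive sequence $\rho_i(0),\ldots,\rho_i(B_i)$ with $\rho_i(B_i)=\ell_i$ and
\begin{align}\label{rho}
\rho_i(n+1)=\rho_i(0)+\Gamma_i(\rho_i(n))/\lambda_i,\quad n<B_i .
\end{align}
Put $\omega_i(n)=\lambda_i(\rho_i(n)-\rho_i(0))$, so that $\omega_i(n)=\Gamma_i(\rho_i(n-1))$ for $n\geq1$. Then $\rho_i$ and $\omega_i$ are non-decreasing, and $\rho_i(0)\geq\ell_i-\kappa_i/\lambda_i$. If $\kappa_i>0$, then $\omega_i(1)>0$.
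\end{lemma}
\begin{proof}
The function $\Gamma_i$ is continuous, non-negative and non-decreasing, and it vanishes near $0$. Start~\eqref{rho} from $\rho_i(0)=r$. The last term is continuous and strictly increasing in $r$, is at least $r$, and equals $r$ for small $r$. It therefore equals $\ell_i$ for exactly one $r$.

Since $\rho_i(1)\geq\rho_i(0)$, monotonicity follows by induction. Hence $\lambda_i(\ell_i-\rho_i(0))=\Gamma_i(\rho_i(B_i-1))\leq\kappa_i$. If $\omega_i(1)=0$, the sequence is constant and equal to $\ell_i$, so $\kappa_i=\omega_i(1)=0$.
\end{proof}

Let $\mathcal K_g$ be the set of functions $V>0$ on $X$ such that
\begin{align}\label{cone}
\rho_i(x_i)V(x)\leq V(x+e_i)\leq\ell_iV(x)\quad\text{for all }x,i .
\end{align}
When $x_i=B_i$, both inequalities hold automatically. Choose $c>\max_ud_u\geq d_0=0$, and define
\begin{align*}
AV(x)&=\textstyle\sum_j\lambda_jV(x+e_j),\\
S_uV(x)&=\nu_uV(x-e_{i(u)})+(c-d_u)V(x),\\
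SV(x)&=\min_{u\in U(x)}S_uV(x),\qquad FV=AV+SV .
\end{align*}
Thus $FV=\min_uG^g_uV+(c+b_0)V$.

\begin{lemma}\label{lem:cone}
The operator $F$ maps $\mathcal K_g$ into itself.
\end{lemma}
\begin{proof}
Let $V\in\mathcal K_g$. Clearly $FV>0$. Fix $i$ and $x$ with $n=x_i<B_i$, put $y=x+e_i$, and drop the subscript from $\rho_i,\omega_i,\ell_i$.

For $j\neq i$, the ratio $V(y+e_j)/V(x+e_j)$ lies between $\rho(n)$ and $\ell$. This is~\eqref{cone} at $x+e_j$ if $x_j<B_j$, and~\eqref{cone} at $x$ otherwise. For $j=i$, the ratio lies between $\rho(n+1)$ and $\ell$. With $\varepsilon=\omega(n+1)-\omega(n)\geq0$, we obtain
\begin{align*}
\rho(n)AV(x)+\varepsilon V(y)\leq AV(y)\leq\ell AV(x).
\end{align*}
An action $u$ that attains $SV(x)$ is available at $y$, so $SV(y)\leq S_uV(y)\leq\ell SV(x)$. This proves the upper bound for $FV$. For the lower bound it suffices to show that
\begin{align}\label{need}
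SV(y)+\varepsilon V(y)\geq\rho(n)SV(x).
\end{align}

Let $u$ attain $SV(y)$. If $u\notin\mathcal U_i$, then $u$ is available at $x$ and does not alter the $i$-th coordinate. Hence $S_uV(y)\geq\rho(n)S_uV(x)$, which gives~\eqref{need}. If $u\in\mathcal U_i$, the left side of~\eqref{need} equals
\begin{align*}
&\nu_uV(x)+(c-d_u+\varepsilon)V(y)\\
&\quad\geq\rho(n)V(x)\big[\nu_u/\rho(n)-d_u+c+\varepsilon\big]\\
&\quad\geq\rho(n)V(x)\big[c-\omega(n)\big],
\end{align*}
because $d_u-\nu_u/\rho(n)\leq\omega(n+1)$. It remains to check that $SV(x)\leq(c-\omega(n))V(x)$. For $n=0$ this follows by idling. For $n\geq1$, use $V(x-e_i)\leq V(x)/\rho(n-1)$ and minimize over $\{0\}\cup\mathcal U_i$.
\end{proof}

The function $V_0(x)=\prod_i\ell_i^{x_i}$ belongs to every $\mathcal K_g$, and
\begin{align}\label{v0}
G_u^gV_0/V_0=\Lambda_\ell-b_0(g)-\big(d_u-\nu_u/\ell_{i(u)}\big).
\end{align}
We can now solve the optimality equation within these sets.

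\begin{lemma}\label{lem:exist}
For each $g$ there is a unique number $\eta(g)$ such that
\begin{align}\label{eig}
\min_{u\in U(x)}G^g_uV(x)=\eta(g)V(x),\quad x\in X,
\end{align}
has a positive solution, and a solution exists in $\mathcal K_g$. The number $\eta(g)$ has the sign of $J^\star-g$. For $g=J^\star$, every stationary policy that attains the minimum in~\eqref{eig} is optimal.
\end{lemma}
\begin{proof}
The set $\{V\in\mathcal K_g:V(0)=1\}$ is non-empty, convex and compact. By Lemma~\ref{lem:cone} and Brouwer's theorem, $V\mapsto FV/FV(0)$ has a fixed point in it. This solves~\eqref{eig}.

If $V,W>0$ and $x$ maximizes $V/W$, then
\begin{align*}
G_u^gV(x)/V(x)\leq G_u^gW(x)/W(x),\quad u\in U(x).
\end{align*}
Apply this in both orders to solutions of~\eqref{eig} for $g$ and $g'$. We get
\begin{align*}
|\eta(g)-\eta(g')|\leq\max_u|b_u(g)-b_u(g')|,
\end{align*}
so $\eta$ is well defined and continuous. Comparing with $V_0$ in the same way gives
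\begin{align}\label{range}
\Lambda_\ell-\max_ub_u(g)\leq\eta(g)\leq\Lambda_\ell-b_0(g).
\end{align}
Thus $\eta$ is positive near $-\infty$ and negative near $\infty$, and has a zero. By Lemma~\ref{lem:ver}, any zero equals $J^\star$, and the minimizing policies are optimal.
\end{proof}

For $n\in[1,B_i]$, let $u_i^\circ(n)$ be a fastest level among those that maximize $d_u-\nu_u/\rho_i(n-1)$ over $\mathcal U_i$. Let $\tau_{ij}$ be the least $n$ with $\omega_i(n)>\kappa_j$, or $B_i+1$ if there is none.

\begin{theorem}[Structure for Any Number of Clients]\label{th:structure}
Take $g=J^\star$. There is an optimal stationary policy $\pi^\star$ with the following properties.
\begin{itemize}
\item[(a)] It serves only profitable clients, and it idles exactly when all profitable clients have empty queues.
\item[(b)] It does not serve client $j$ if $x_i\geq\tau_{ij}$ for some $i$.
\item[(c)] When it serves client $i$, its rate is at least the rate of $u_i^\circ(x_i)$. The latter is non-decreasing in $x_i$.
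\end{itemize}
\end{theorem}
\begin{proof}
Let $V\in\mathcal K_g$ solve~\eqref{eig}. Let $\pi^\star$ idle if idling attains the minimum, and otherwise use a fastest minimizing level. This policy is optimal by Lemma~\ref{lem:exist}. For $x_i>0$ put $r_i=V(x)/V(x-e_i)$. For $u\in\mathcal U_i$,
\begin{align*}
G^g_0V(x)-G^g_uV(x)=(d_u-\nu_u/r_i)V(x).
\end{align*}
So $\pi^\star$ idles if all the $\Gamma_i(r_i)$ vanish, and otherwise serves a client that maximizes $\Gamma_i(r_i)$. By~\eqref{cone}, $\rho_i(x_i-1)\leq r_i\leq\ell_i$. Therefore
\begin{align}\label{sandwich}
\omega_i(1)\leq\omega_i(x_i)\leq\Gamma_i(r_i)\leq\kappa_i .
\end{align}
Together with Lemma~\ref{lem:rho}, this proves (a) and (b).

Suppose that $r<r'$, and that $u,u'\in\mathcal U_i$ maximize $d_u-\nu_u/r$ and $d_u-\nu_u/r'$ respectively. Adding the two optimality inequalities gives $(\nu_{u'}-\nu_u)(1/r-1/r')\geq0$, so $\mu_{u'}\geq\mu_u$. The rate of a fastest maximizer is thus non-decreasing in $r$. Part (c) follows, since $r_i\geq\rho_i(x_i-1)$ and $\rho_i$ is non-decreasing.
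\end{proof}

We next decide whether it pays to transmit at all. Define the \emph{critical cost} of a level $u\in\mathcal U_i$ by
\begin{align}\label{cstar}
C_u^\star=\begin{cases}
\frac{\mu_u}{\gamma}\big(1-e^{-\gamma(R_i+L_i)}\big)&\text{in CT},\\[2pt]
-\frac1\gamma\log\big(1-p_u+p_ue^{-\gamma(R_i+2L_i)}\big)&\text{in DT}.
\end{cases}
\end{align}
Let $g_0$ solve $b_0(g_0)=\Lambda_\ell$. By~\eqref{v0} and Lemma~\ref{lem:ver}, $g_0$ is the cost of never transmitting.

\begin{lemma}\label{lem:crit}
Suppose that all $L_i$ are equal. If $C_u\geq C_u^\star$ for every level $u$, then never transmitting is optimal. Otherwise some client is profitable at $J^\star$.
\end{lemma}
\begin{proof}
Write $\ell=\ell_i$ and take $g=g_0$. In DT we have $e^{\gamma g_0}=\ell$. Substitution gives
\begin{align}\label{sign}
d_u-\frac{\nu_u}{\ell}=\begin{cases}\gamma(C_u^\star-C_u)&\text{in CT},\\
\ell(\Lambda+\mu_u)(e^{-\gamma C_u}-e^{-\gamma C_u^\star})&\text{in DT}.\end{cases}
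\end{align}
If $C_u\geq C_u^\star$ for all levels, then $G_u^{g_0}V_0\geq0$ for all actions, so $J^\star=g_0$.

Now suppose that no client is profitable at $J^\star$. By~\eqref{v0}, $V_0$ solves~\eqref{eig} at $J^\star$, with $\eta(J^\star)=\Lambda_\ell-b_0(J^\star)$. Since $\eta(J^\star)=0$, we get $J^\star=g_0$. Then~\eqref{sign} gives $C_u\geq C_u^\star$ for all levels.
\end{proof}

\begin{definition}
For one client with one level and $\tau\in[1,B+1]$, the \emph{threshold policy} $\pi_\tau$ transmits exactly when the queue length is at least $\tau$.
\end{definition}

\begin{theorem}[Solution for a Single Client]\label{th:single}
Let $N=1$. If $C_u\geq C_u^\star$ for every level, then never transmitting is optimal. Otherwise it is optimal to use $u^\circ(n)$, computed at $g=J^\star$, in every state $n\geq1$. The rate of this level is non-decreasing in $n$.

If there is only one level, then for every $B$ the following hold.
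\begin{itemize}
\item[(a)] If $C<C^\star$, then $\pi_1$ is the only optimal stationary policy.
\item[(b)] If $C>C^\star$, then $\pi_{B+1}$ is the only optimal threshold policy.
\item[(c)] If $C=C^\star$, then every policy is optimal.
\end{itemize}
\end{theorem}
\begin{proof}
For any $g$, the function $V(n)=\prod_{k<n}\rho(k)$ satisfies
\begin{align*}
\min_{u\in U(n)}G_u^gV(n)/V(n)=\lambda\rho(n)-b_0-\omega(n)
\end{align*}
for all $n\in[0,B]$. The right side does not depend on $n$. So $V$ solves~\eqref{eig}, and
\begin{align}\label{eta1}
\eta(g)=\lambda\rho(0)-b_0(g).
\end{align}

The first claim is contained in Lemma~\ref{lem:crit}. If some $C_u<C_u^\star$, take $g=J^\star$. The client is profitable, so $\omega(n)>0$ for $n\geq1$. Hence $u^\circ(n)$ attains the minimum in~\eqref{eig}, while $G_0^gV(n)=\omega(n)V(n)>0$. Optimality follows from Lemma~\ref{lem:exist}, and monotonicity from Theorem~\ref{th:structure}(c).

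In case (a), a stationary policy other than $\pi_1$ has a largest idle state $n\geq1$. This state is reached from below by arrivals and from above by deliveries. By Lemma~\ref{lem:strict}, the policy is not optimal.

In cases (b) and (c), use $V_0$ and $g=g_0=J^\star$. By~\eqref{v0} and~\eqref{sign}, $G_u^gV_0$ vanishes for idling and has the sign of $C-C^\star$ for transmitting. Lemma~\ref{lem:ver} gives (c). Lemma~\ref{lem:strict} gives (b), since each $\pi_\tau$ with $\tau\leq B$ transmits in state $B$, which can be reached from every state.
\end{proof}

This identifies the cost intervals that are described implicitly in~\cite{sgm}. The set of costs for which $\pi_\tau$ is optimal is $(0,C^\star]$ for $\tau=1$, the single point $C^\star$ for $2\leq\tau\leq B$, and $[C^\star,\infty)$ for $\tau=B+1$. It also explains Theorem~\ref{th:structure}(c). In CT, $u_i^\circ$ is an optimal policy for a profitable client $i$ on its own, so competition for the channel never lowers the rate at which a client is served.

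We can also identify the client to be served in two families of systems.

\begin{theorem}[Optimal Scheduling Rules]\label{th:exact}
\mbox{}
\begin{itemize}
\item[(a)] Let the clients have identical parameters and buffers, and one level each. If $C<C^\star$, it is optimal to serve a longest queue whenever the system is non-empty. If $C\geq C^\star$, never transmitting is optimal.
\item[(b)] Take $g=J^\star$. Let the profitable clients be $1,\ldots,M$, with $\kappa_1>\cdots>\kappa_M$, and let the level $v_i$ attain $\kappa_i$. Suppose that for all $i<M$,
\begin{align}\label{sep}
(\kappa_i-\kappa_{i+1})(\lambda_i\ell_i-\kappa_i)>\kappa_i\nu_{v_i}/\ell_i .
\end{align}
Then $\pi^\star$ always serves the non-empty profitable client of largest index.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:crit}, we may assume that $C<C^\star$ and that all clients are profitable at $g=J^\star$. Let $\mathcal K'$ consist of the $V\in\mathcal K_g$ that are symmetric in the coordinates and satisfy
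\begin{align}\label{schur}
V(x+e_i)\geq V(x+e_j)\quad\text{whenever }x_i\geq x_j .
\end{align}
It contains $V_0$. We show that $F$ preserves $\mathcal K'$. Symmetry is clearly preserved. For $FV$, inequality~\eqref{schur} follows from symmetry if $x_i=x_j$, and from Lemma~\ref{lem:cone} if $x_i=B$. So let $x_j<x_i<B$.

The $k$-th term of $AV$ satisfies the required inequality, by~\eqref{schur} at $x+e_k$ if $x_k<B$, and by~\eqref{schur} at $x$ otherwise. At non-zero states, $SV=\min\{cV,\nu DV+(c-d)V\}$, where $DV(y)=\min_{k:y_k>0}V(y-e_k)$. It therefore suffices to treat $DV$. Let $k$ attain $DV(x+e_i)$. If $k=i$, then $DV(x+e_i)=V(x)\geq DV(x+e_j)$. Otherwise $x_k>0$, and~\eqref{schur} at $x-e_k$ gives
\begin{align*}
DV(x+e_i)\geq V(x-e_k+e_j)\geq DV(x+e_j).
\end{align*}

The fixed point in Lemma~\ref{lem:exist} can thus be taken in $\mathcal K'$. If $i\neq j$ and $x_i\geq x_j>0$, then~\eqref{schur} at $x-e_i-e_j$ gives $r_i\geq r_j$. So a longest queue maximizes $\Gamma_i(r_i)$, and the maximum is positive by~\eqref{sandwich}.

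(b) Condition~\eqref{sep} implies $\lambda_i\ell_i>\kappa_i$. By Lemma~\ref{lem:rho}, for $i<M$,
\begin{align*}
\omega_i(1)&\geq d_{v_i}-\frac{\nu_{v_i}}{\ell_i-\kappa_i/\lambda_i}
=\kappa_i-\frac{\kappa_i\nu_{v_i}/\ell_i}{\lambda_i\ell_i-\kappa_i}>\kappa_{i+1}.
\end{align*}
Hence $\tau_{ij}=1$ for all $j>i$, and Theorem~\ref{th:structure} applies.
\end{proof}

With one level per client, part (b) and Theorem~\ref{th:structure}(a) determine $\pi^\star$ completely. In CT, condition~\eqref{sep} does not involve the buffer sizes. By~\eqref{index}, it holds for all sufficiently large loss penalties if the numbers $\max_{u\in\mathcal U_i}(\mu_u-\gamma C_u)$ are distinct.

\section{Computing Optimal and Nearly Optimal Policies}\label{sec:comp}
For one client, $J^\star$ can be found by bisection. Given $g$ with $b_0(g)>0$, run~\eqref{rho} from the initial value $b_0(g)/\lambda$. By~\eqref{eta1} and Lemma~\ref{lem:exist}, the last term exceeds $\ell$ exactly when $g>J^\star$. If $b_0(g)\leq0$, then $g<J^\star$.

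For several clients, the optimality equation has $\prod_i(B_i+1)$ states. We now construct a policy that does not require solving it. The construction attaches a price $w\geq0$ to the use of the channel. Define
\begin{align}
\frac1{z_i(w)}&=\max\Big\{\frac1{\ell_i},\ \max_{u\in\mathcal U_i}\frac{d_u-w}{\nu_u}\Big\},\label{z}\\
\phi(g,w)&=\sum_i\lambda_iz_i(w)-w-b_0(g),\notag\\
\Phi(g)&=\max_{w\geq0}\phi(g,w).\notag
\end{align}
The function $z_i$ is strictly increasing for $0\leq w\leq\kappa_i$ and equals $\ell_i$ for $w\geq\kappa_i$. The maximum defining $\Phi$ may therefore be restricted to $w\leq\max_ud_u$, and $\Phi$ is continuous. It obeys the same bounds as $\eta$ in~\eqref{range}, the lower one by taking $w=\max_ud_u$. Hence there is a number $J_\infty$ with
\begin{align}\label{jinf}
\Phi(J_\infty)=0 .
\end{align}
This equation does not involve the buffer sizes. We will see that $J^\star\to J_\infty$ as the buffers grow, so its solution is unique.

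From now on, $g=J_\infty$. If no client is profitable, then~\eqref{jinf} gives $J_\infty=g_0$. By~\eqref{v0} and Lemma~\ref{lem:ver}, never transmitting is then optimal, and we take it as $\hat\pi$. Assume henceforth that some client is profitable.

Each $1/z_i$ is convex and piecewise affine. Let $w_0=0$, and let $w_1<\cdots<w_m$ be all the positive breakpoints of these functions. They include every positive index, and $1\leq m\leq\sum_i|\mathcal U_i|$. For $k\in[1,m]$ put
\begin{align*}
I_k=\{i:\kappa_i\geq w_k\},\qquad n_k(x)=\sum_{i\in I_k}x_i .
\end{align*}
Then $I_1\supseteq\cdots\supseteq I_m\neq\emptyset$. For $i\notin I_k$ we have $z_i(w_{k-1})=z_i(w_k)=\ell_i$. For $i\in I_k$, let $u_{ik}\in\mathcal U_i$ attain the maximum in~\eqref{z} for all $w$ between $w_{k-1}$ and $w_k$, and let
\begin{align*}
\sigma_{ik}=\log\big(z_i(w_k)/z_i(w_{k-1})\big)>0 .
\end{align*}
By convexity of $1/z_i$, the rate of $u_{ik}$ is non-decreasing in $k$. Let $\underline\sigma_k$ and $\overline\sigma_k$ be the minimum and maximum of $\sigma_{ik}$ over $i\in I_k$. Set
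\begin{align}\label{t}
t_1=0,\qquad t_{k+1}=(\overline\sigma_kt_k+2)/\underline\sigma_k,\quad k\in[1,m],
\end{align}
and, with $B_{\min}=\min_iB_i$,
\begin{align*}
\theta=1/t_{m+1},\qquad\delta=\theta B_{\min},\qquad\xi_k=\delta t_k .
\end{align*}
These thresholds satisfy $0=\xi_1<\cdots<\xi_{m+1}=B_{\min}$.

\begin{definition}
Let $k(x)$ be the largest $k\in[1,m]$ with $n_k(x)>\xi_k$, or $0$ if there is none. The \emph{index policy with power thresholds} $\hat\pi$ idles if $k(x)=0$. Otherwise it serves a non-empty client $i$ of largest index, using the level $u_{i,k(x)}$.
\end{definition}

The chosen client belongs to $I_{k(x)}$, because $n_{k(x)}(x)>0$. With one level per client, $\hat\pi$ is simply the priority rule among profitable clients.

To analyze $\hat\pi$, define the \emph{slack} of an action by $s_0(w)=w$ and
\begin{align*}
s_u(w)=w+\nu_u/z_{i(u)}(w)-d_u,\quad u\neq0 .
\end{align*}

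\begin{lemma}\label{lem:exp}
All slacks are non-negative, and the slack of $u_{ik}$ vanishes at both $w_{k-1}$ and $w_k$. The function $f_w(x)=\prod_iz_i(w)^{x_i}$ satisfies
\begin{align}\label{expo}
\frac{G_u^gf_w(x)}{f_w(x)}={}&\phi(g,w)+s_u(w)\notag\\
&+\sum_{j:x_j=B_j}\lambda_j\big(\ell_j-z_j(w)\big).
\end{align}
\end{lemma}
\begin{proof}
The claims about slacks restate~\eqref{z} and the choice of $u_{ik}$. For~\eqref{expo}, note that $f_w(x+e_j)/f_w(x)$ equals $z_j(w)$ if $x_j<B_j$ and $\ell_j$ otherwise, and substitute $b_u=b_0+d_u$.
\end{proof}

A single $f_w$ will give a lower bound on the cost of every policy. For the upper bound we add the functions $f_{w_k}$, with weights chosen so that in every state the terms with a positive error in~\eqref{expo} are negligible. Let
\begin{align*}
K_0=\Lambda_\ell+\max_{u,\,0\leq k\leq m}s_u(w_k).
\end{align*}

\begin{lemma}\label{lem:super}
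There is a function $V>0$ with $G^g_{\hat\pi}V\leq2K_0e^{-\delta}V$.
\end{lemma}
\begin{proof}
Let $V=\sum_{k=0}^mH_k$, where
\begin{align*}
H_k=f_{w_k}\exp\Big(-\sum_{l=1}^k(\overline\sigma_l\xi_l+\delta)\Big).
\end{align*}
For $k\in[1,m]$,
\begin{align*}
\log\frac{H_k(x)}{H_{k-1}(x)}=\sum_{i\in I_k}\sigma_{ik}x_i-\overline\sigma_k\xi_k-\delta .
\end{align*}
By~\eqref{t}, $\underline\sigma_k\xi_{k+1}=\overline\sigma_k\xi_k+2\delta$. Consequently,
\begin{align}
n_k(x)\leq\xi_k&\ \Longrightarrow\ H_k(x)\leq e^{-\delta}H_{k-1}(x),\label{down}\\
n_k(x)\geq\xi_{k+1}&\ \Longrightarrow\ H_{k-1}(x)\leq e^{-\delta}H_k(x).\label{up}
\end{align}

Fix $x$, and write $k=k(x)$ and $u=\hat\pi(x)$. Call $l\in[0,m]$ \emph{small} if $H_l(x)\leq e^{-\delta}H_{l'}(x)$ for some $l'\in[0,m]$ with $|l-l'|=1$. Each $l'$ has at most two neighbours, so
\begin{align}\label{small}
\sum_{l\text{ small}}H_l(x)\leq2e^{-\delta}V(x).
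\end{align}
We claim that $l$ is small in each of the following cases.
\begin{enumerate}
\item $l>k$. Then $n_l(x)\leq\xi_l$, and~\eqref{down} applies.
\item $l\leq k-2$. Then $n_{l+1}(x)\geq n_k(x)>\xi_k\geq\xi_{l+2}$, and~\eqref{up} applies.
\item Some client $j$ has $x_j=B_j$ and $z_j(w_l)<\ell_j$. Then $\kappa_j>w_l$, so $l<m$ and $j\in I_{l+1}$. Thus $n_{l+1}(x)\geq B_{\min}\geq\xi_{l+2}$, and~\eqref{up} applies.
\end{enumerate}

Suppose that $l$ is not small. By the first two cases, $l\in\{k-1,k\}$, and so $s_u(w_l)=0$. This includes $k=0$, where $l=0$ and $u=0$. By the third case, the sum in~\eqref{expo} vanishes at $w_l$. Therefore
\begin{align*}
G_u^gH_l(x)=\phi(g,w_l)H_l(x)\leq0,
\end{align*}
by~\eqref{jinf}. If $l$ is small, then~\eqref{expo} gives $G_u^gH_l(x)\leq K_0H_l(x)$. Summing over $l$ and using~\eqref{small} proves the lemma.
\end{proof}

\begin{theorem}[Exponentially Small Optimality Gap]\label{th:gap}
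Fix all parameters except the buffer sizes. If no client is profitable at $J_\infty$, then $J(\hat\pi)=J^\star=J_\infty$. Otherwise let $K=2K_0/\min_ub_u'(J_\infty)$. There is a constant $\theta'>0$ such that, for all $B_1,\ldots,B_N\geq1$,
\begin{align*}
J_\infty+e^{-\theta'\sum_iB_i}\leq J^\star\leq J(\hat\pi)\leq J_\infty+Ke^{-\theta B_{\min}} .
\end{align*}
In particular, $J(\hat\pi)-J^\star\leq Ke^{-\theta B_{\min}}$.
\end{theorem}
\begin{proof}
The first case was settled after~\eqref{jinf}. In the second, let $\Delta=Ke^{-\delta}$. By convexity, $b_u(g+\Delta)-b_u(g)\geq2K_0e^{-\delta}$ for every $u$. The function $V$ of Lemma~\ref{lem:super} thus satisfies $G_{\hat\pi}^{g+\Delta}V\leq0$, and Lemma~\ref{lem:ver} gives the upper bound.

For the lower bound, let $w^\star$ attain $\Phi(g)=0$, and take $V=f_{w^\star}$. By~\eqref{expo}, $G_u^gV\geq0$ for all states and available actions. We apply Lemma~\ref{lem:strict} to $\pi^\star$, with $n=\sum_iB_i$ and with $c$ independent of the buffer sizes. The positive off-diagonal entries of $P$ are of the form $\lambda_jz_j(w^\star)/c$ or $\nu_u/(cz_{i(u)}(w^\star))$.

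If $z_j(w^\star)<\ell_j$ for some $j$, then at most $n$ arrivals lead from any state to one with $x_j=B_j$. There $G^g_{\pi^\star}V/V\geq\lambda_j(\ell_j-z_j(w^\star))>0$. Otherwise $w^\star\geq\max_i\kappa_i>0$. Then at most $n$ deliveries lead from any state to one in which $\pi^\star$ idles, and there $G^g_{\pi^\star}V/V=w^\star$.

In either case, Lemma~\ref{lem:strict} applies with a constant $a$ that does not depend on the buffer sizes. The resulting bound on $J^\star-J_\infty$ is at least $e^{-\theta'n}$ for all $n\geq1$, once $\theta'$ is large enough.
\end{proof}

If some client is profitable and the buffers grow in proportion, the convergence of $J^\star$ to $J_\infty$ is therefore exponential and no faster.

In CT the construction is fully explicit. Each $z_i$ is the reciprocal of a positive affine function between consecutive breakpoints, and so is convex there. The maximum defining $\Phi$ is thus attained at some $w_k$, and
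\begin{align*}
J_\infty=\frac1\gamma\max_{0\leq k\leq m}\Big[\sum_i\lambda_i\big(z_i(w_k)-1\big)-w_k\Big].
\end{align*}
Moreover, in CT neither $\hat\pi$ nor $\theta$ depends on the arrival rates. One policy has an exponentially small gap at every load, without the AP having to know that load.

\section{Conclusion and Future Works}\label{sec:con}
In the single client model of~\cite{sgm}, the optimal threshold jumps from $1$ to $B+1$ at an explicit critical cost. This all-or-nothing behaviour persists for any number of clients and finitely many power levels: an optimal policy either ignores a client or never idles while that client has a packet. A priority rule with power thresholds is optimal up to an error that is exponentially small in the smallest buffer size.

For general heterogeneous clients, we have not determined the optimal action in every state, and we do not claim that $\hat\pi$ is exactly optimal. The exponent $\theta$ has not been optimized, and it can be small when the breakpoints are numerous or close together. The best exponent remains to be found. Holding costs, a continuum of power levels and fading channels are also outside the present analysis.

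\end{document}
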